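# Sharp Performance Bounds for Causal Imitation Learning under Temporally Correlated Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Instrumental-variable methods for imitation learning rest on a guarantee of Swamy et al. (2022): a projected error of $\epsilon$ costs at most $c\kappa\epsilon T^2$ in value. Here $c$ measures the stability of the noise and $\kappa$ the weakness of the instrument. We replace this guarantee with one that needs no stability assumption and, for minimum-phase moving averages started at rest, is tight for every mean-zero noise distribution. With Gaussian noise, the worst-case cost is of order $\kappa\epsilon T^{3/2}$ when the noise filter has no unit root. For the noise $u_t+u_{t-1}$ it is of order $\epsilon(T^{5/2}+\kappa T^2)$, so the earlier guarantee fails in its own model. We then give an offline algorithm, `UnravIL`, that uses knowledge of the filter to remove both $\kappa$ and the unit-root penalty. It does not need the noise distribution, and its rate is minimax optimal up to a factor of $\sqrt{\log|\Pi|}$.

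## 1. Introduction

When the noise in an expert's actions persists over time, it enters both the recorded state and the recorded action, and behavioral cloning becomes inconsistent. Swamy et al. (2022) proposed using past states as instruments. Their algorithms minimize a *projected root mean squared error* (PRMSE). Their main theorem (Theorem 5.1 there) states that, for $c$-total-variation-stable noise,

$$\mathrm{PRMSE}(\pi)\le\epsilon\quad\Longrightarrow\quad J(\pi_E)-J(\pi)\le c\,\kappa(\Pi)\,\epsilon\,T^2. \tag{1}$$

The reasoning is that noise hides a small action error at each step, and that the chances of exposure add up over time.

This accounting can be wrong in either direction. Consider a pilot whose controls are slightly biased. Independent Gaussian gusts hide the bias until it reaches order $T^{-1/2}$, well beyond the $T^{-1}$ suggested by adding up steps. Gusts of the form $u_t+u_{t-1}$, however, cancel in alternating sums. They expose an alternating bias as small as $T^{-3/2}$.

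What, then, does a given error cost? The idea of this paper is that ***once a policy's errors are passed through the inverse of the noise filter, they are no easier to detect than a constant bias with the same root mean square.*** Up to an absolute constant, this holds for every noise distribution, however the errors depend on the state.

We make three contributions.

**1. We determine the worst-case cost of PRMSE.** Theorem 5.3 gives matching upper and lower bounds in the horizon, the error, the ill-posedness and the noise distribution. For smooth noise without unit roots, it improves (1) by a factor of $\sqrt T$.

**2. We show that the unit-root penalty is real.** Under the noise $u_t+u_{t-1}$, (1) fails for every scalar, TV-stable distribution of finite variance (Theorem 4.1).

**3. We give an algorithm that needs no instrument.** `UnravIL` pays neither $\kappa$ nor the unit-root penalty (Theorem 5.4). A lower bound shows that its dependence on the horizon and the sample size is optimal (Theorem 5.5).

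## 2. Related Work

**Causal Imitation Learning.** The closest results are (1) and its extension by Shao et al. (2025), restated as Theorem 5.8 of Shao (2026). The extension uses histories as instruments and allows information seen only by the expert. Without such information it reduces to $c\kappa\epsilon T^2$, and our counterexample applies to it too. We know of no sharper conversion from PRMSE to value.

**Horizon in Imitation Learning.** Quadratic compounding goes back to Ross and Bagnell (2010). Laskey et al. (2017) and Foster et al. (2024) compare whole trajectory distributions, as we do. For Gaussian noise, our Theorem 5.1 follows from the familiar combination of Pinsker's inequality and the KL chain rule. That argument does not cover general noise, whose translates can have infinite KL divergence. If the full noise law is known, the log-loss cloning of Foster et al., applied to histories, has gap $O(T\sqrt{\log|\Pi|/n})$ from $n$ demonstrations. We show that not knowing the law can cost a further factor of $\sqrt T$.

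**Total Variation between Products.** Kontorovich (2025) showed that marginal total variation distances do not determine the distance between products. Avital et al. (2026) characterized that distance up to constants. Our technical Lemma A.1 is a sequential counterpart of their result and uses an equivalent one-step functional. Its proof is a convexity argument in the style of Burkholder (1973).

**Time Series and Robust Estimation.** Fitting whitened residuals is the classical prediction-error method (Ljung, 1999). That a spectral zero makes a mean unusually easy to estimate is also classical (Adenstedt, 1974). Our algorithm uses the median-of-means comparisons of Lugosi and Mendelson (2020) and Lecué and Lerasle (2020). Our statistical lower bound uses the rare-outlier construction from mean estimation (Devroye et al., 2016).

## 3. How Well Does Noise Hide a Bias?

Let $P$ be a distribution on a Euclidean action space with norm $|\cdot|$, and let $P_d$ be its translate by $d$. The *bias modulus* of $P$ at horizon $T$ is

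$$\omega(\delta)=\sup_{|d|\le\delta}d_{TV}\big(P^{\otimes T},P_d^{\otimes T}\big).$$

It measures how well $T$ samples reveal a constant bias of size at most $\delta$. By comparison, $P$ is *$c$-TV stable* if $d_{TV}(P,P_d)\le c|d|$ for all $d$, which is a statement about one sample.

**Lemma 3.1.** *The function $\omega$ is nondecreasing and has the following properties.*

(a) *For $x>0$, $\omega(x\delta)\le\lceil x\rceil\,\omega(\delta)$.*

(b) *If $P$ is $c$-TV stable, then $\omega(\delta)\le cT\delta$. If $P$ is uniform on $[-1,1]$, then $\omega(\delta)=1-(1-\delta/2)^T$ for $\delta\le2$.*

(c) *If $P$ has a density $f$ with $\int(\sqrt{f(x-d)}-\sqrt{f(x)})^2dx\le I|d|^2/4$ for all $d$, then $\omega(\delta)\le\sqrt{IT}\,\delta/2$.*

(d) *If $\mathrm{Cov}(P)\preceq\sigma^2\mathrm{Id}$, then $\omega(\delta)\ge\frac3{20}\min\{1,\sqrt T\delta/\sigma\}$.*

The hypothesis of (c) holds when the Fisher information is at most $I$. For $\mathcal N(0,\sigma^2\mathrm{Id})$ one can take $I=\sigma^{-2}$. All proofs are in Appendix A. Throughout, $C$ and $c_0$ denote positive absolute constants.

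## 4. Correlated Noise in Imitation Learning

We consider an MDP with a standard Borel state space, horizon $T$ and rewards in $[-1,1]$. Policies are deterministic unless stated otherwise. In demonstrations and at test time alike, a policy $\pi$ executes

$$a_t=\pi(s_t)+w_t,\qquad w=Bu+z. \tag{2}$$

The *innovations* $u_1,\dots,u_T$ are i.i.d. with law $P$. The real $T\times T$ matrix $B$ is lower triangular and invertible, and it acts on the time index. The sequence $z$ is arbitrary. We assume that $u$, $z$ and the MDP's own randomness are independent.

The main example is the moving average $w_t=\sum_{j=0}^H\theta_ju_{t-j}$, with filter $\theta(x)=\sum_j\theta_jx^j$ and $\theta_0=1$. It can start in two ways.

- In a *cold start*, $u_t=0$ for $t\le0$, so $z=0$.
- In a *stationary start*, the $u_t$ with $t\le0$ are further independent draws from $P$, and $z$ collects their contribution.

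Swamy et al. use $\theta(x)=1+x$ and, for longer confounding, $1+x+\dots+x^H$. Any centered Gaussian noise with nonsingular covariance $\Sigma\otimes\mathrm{Id}$ also fits (2) with $z=0$, by Cholesky factorization. This includes isotropic Gaussian moving averages with a stationary start.

Let $J(\pi)$ be the expected total reward. Since the learner never sees rewards, we study

$$\mathrm{Gap}(\pi)=\sup_r\,[J(\pi_E)-J(\pi)].$$

Write $h_t=(s_1,a_1,\dots,s_t)$ and $\Delta_t=\pi_E(s_t)-\pi(s_t)$. An instrument is a variable $Z_t$ with $\mathbb E[w_t\mid Z_t]=0$. The *state instrument* is $s_{t-k}$ and the *history instrument* is $h_{t-k}$, both taken to be trivial for $t\le k$. For a mean-zero moving average, both are valid when $k\ge\max\{H,1\}$. With expectations over expert trajectories, set

$$\mathrm{RMSE}(\pi)^2=\frac1T\sum_t\mathbb E|\Delta_t|^2,\qquad \mathrm{PRMSE}(\pi)^2=\frac1T\sum_t\mathbb E\big|\mathbb E[a_t-\pi(s_t)\mid Z_t]\big|^2 .$$

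The ill-posedness is $\kappa(\Pi)=\sup_{\pi\in\Pi}\mathrm{RMSE}(\pi)/\mathrm{PRMSE}(\pi)$, omitting ratios $0/0$.

We first show that (1) needs correcting.

**Theorem 4.1.** *Let $w_t=u_t+u_{t-1}$, with either start, where $P$ is scalar with mean zero and variance at most $\sigma^2$. For all $T\ge2$ and $\epsilon>0$ there are an MDP with a two-dimensional state and a class $\Pi=\{\pi_E,\pi\}$ such that, for both instruments, $\kappa(\Pi)=1$, $\mathrm{PRMSE}(\pi)=\epsilon$, and*

$$J(\pi_E)-J(\pi)\ge\frac3{40}\min\Big\{T,\ \frac{\epsilon T^{5/2}}{10\sigma}\Big\}.$$

At $\epsilon=10\sigma T^{-3/2}$ the gap is at least $3T/40$, whereas (1) would bound it by $10c\sigma\sqrt T$.

The proof of (1) applies the performance difference lemma with a $Q$-function of the state and the executed action. Under correlated noise, future value also depends on the latest innovation. Coupling two policies so that their executed actions agree forces their values of $u_t$ to differ, and that difference returns at the next step.

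## 5. What Does an Error Cost? Guarantees for Causal Imitation Learning

Following these differences through time amounts to applying $B^{-1}$. We therefore define the *whitened error* by

$$\mathrm{WRMSE}(\pi)^2=\frac1T\sum_t\mathbb E\big|(B^{-1}\Delta)_t\big|^2,$$

again over expert trajectories.

### 5.1. From Whitened Error to Value

**Theorem 5.1.** *For every $P$, $B$, $z$, MDP and policy $\pi$,*

$$\mathrm{Gap}(\pi)\le C\,T\,\omega\big(\mathrm{WRMSE}(\pi)\big).$$

The theorem assumes no density, moment or stability condition, and $C$ does not depend on the action dimension.

### 5.2. The Exact Cost of PRMSE

Let $\|B^{-1}\|$ be the operator norm of $B^{-1}$, and let $V$ be the largest Euclidean norm of one of its columns.

**Theorem 5.2.** *Suppose that $\pi\in\Pi$, $\kappa(\Pi)\le\kappa$ and $\mathrm{PRMSE}(\pi)\le\epsilon$.*

(a) *For any instrument, $\mathrm{Gap}(\pi)\le CT\,\omega(\|B^{-1}\|\kappa\epsilon)$.*

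(b) *For a valid history instrument with lag $k$, $\mathrm{Gap}(\pi)\le CT\,\omega\big((\|B^{-1}\|+\sqrt k\,V\kappa)\,\epsilon\big)$.*

Part (b) can be much smaller than part (a). The error that a history instrument misses is unpredictable, so it cannot accumulate coherently.

Now fix a *minimum-phase* filter $\theta$, meaning one with no zeros in the open unit disc. Let $m$ be the largest multiplicity of a zero on the unit circle, with $m=0$ if there is none, and put $m'=\max\{m-\frac12,0\}$. Use a cold start and the history instrument with $k=\max\{H,1\}$. Let $\mathcal G(\kappa,\epsilon)$ be the supremum of $\mathrm{Gap}(\pi)$ over all MDPs, experts, classes with $\kappa(\Pi)\le\kappa$, and $\pi\in\Pi$ with $\mathrm{PRMSE}(\pi)\le\epsilon$. This is the best bound that can stand on the right of (1).

**Theorem 5.3 (Main theorem).** *For every mean-zero $P$ and all $T\ge4$, $\kappa\ge1$ and $\epsilon>0$,*

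$$\mathcal G(\kappa,\epsilon)\ \asymp\ T\,\omega\big((T^m+\kappa T^{m'})\,\epsilon\big),$$

*with constants that depend only on $\theta$. The upper bound also holds with a stationary start. The lower bound also holds for the state instrument, and so does the upper bound when $m=0$.*

### 5.3. Without an Instrument: `UnravIL`

Theorem 5.3 shows that no sharper analysis of PRMSE can remove $\kappa$ or $T^m$. A different objective can. Suppose that $B$ is known and $z=0$. This covers the noise $u_t+u_{t-1}$ with a cold start, and its stationary isotropic Gaussian version. The law $P$ is unknown, except that it has mean zero and $\mathrm{Cov}(P)\preceq\sigma^2\mathrm{Id}$.

For each trajectory define

$$y=B^{-1}a,\qquad f^\pi=B^{-1}\big(\pi(s_1),\dots,\pi(s_T)\big).$$

On demonstrations, $y_t=f_t^{\pi_E}+u_t$. Every $f_t^\pi$ is a function of $h_t$, which is independent of $u_t$. Hence $\mathrm{WRMSE}(\pi)^2$ is exactly the excess risk of the observable loss $\frac1T\sum_t|y_t-f_t^\pi|^2$. Algorithm 1 compares policies on this loss, with truncation and medians to handle unbounded policies and heavy tails.

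> **Algorithm 1: `UnravIL`**
>
> **Input:** $n$ independent demonstrations, finite class $\Pi$, matrix $B$, scale $\sigma$, failure probability $\beta\le1/2$.
>
> 1. Let $G$ be the least odd integer with $G\ge8\log(|\Pi|/\beta)$. If $n<G$, return any policy. Otherwise form $G$ disjoint groups of $b=\lfloor n/G\rfloor$ trajectories.
> 2. For each pair $\pi,\pi'$ and each trajectory, let $Q_t=\sum_{j\le t}|f_j^\pi-f_j^{\pi'}|^2$. Define $\chi_t\in[0,1]$, with $0/0=0$, by
> $$\chi_t^2=\frac{\min\{Q_t,\sigma^2\}-\min\{Q_{t-1},\sigma^2\}}{Q_t-Q_{t-1}}.$$
> 3. Let $\widehat L(\pi,\pi')$ be the median of the $G$ group averages of
> $$L(\pi,\pi')=\sum_t\chi_t\big(|y_t-f_t^\pi|^2-|y_t-f_t^{\pi'}|^2\big).$$
>
> **Output:** $\widehat\pi\in\arg\min_{\pi\in\Pi}\max_{\pi'\in\Pi}\widehat L(\pi,\pi')$.

**Theorem 5.4.** *If $\pi_E\in\Pi$, then with probability at least $1-\beta$,*

$$\mathrm{Gap}(\widehat\pi)\le C\,T\,\omega\Big(\sigma\sqrt{\frac{\log(|\Pi|/\beta)}{nT}}\Big).$$

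The algorithm uses no simulator, and the bound holds even when $\kappa(\Pi)=\infty$. Apart from the logarithm, the rate cannot be improved, whichever law $P$ defines the modulus.

**Theorem 5.5.** *Fix $T\ge2$, $n\ge1$, $B$, and a mean-zero $P$ with $\mathrm{Cov}(P)\preceq\sigma^2\mathrm{Id}$ and bias modulus $\omega$. There are two instances with $z=0$ that share an MDP and a two-policy class containing both experts. Their innovation laws have mean zero, covariance at most $2\sigma^2\mathrm{Id}$ and bias modulus at most $\omega$, and the following hold.*

(a) *Every learner that returns a deterministic policy, in the class or not, has*
$$\mathrm{Gap}(\widehat\pi)\ge c_0\,T\,\omega\big(\sigma/\sqrt{nT}\big)$$
*with probability at least $1/3$ in one of the instances.*

(b) *If $P$ is uniform on $[-1,1]$ and $\sigma^2=1/3$, both laws are $\frac12$-TV stable. There is then a fixed reward for which every learner, even one that returns a randomized, history-dependent policy, has*
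$$\mathbb E[J(\pi_E)-J(\widehat\pi)]\ge c_0\min\{T,\ T^{3/2}/\sqrt n\}$$
*in one of the instances.*

## 6. Examples

Table 1 combines Lemma 3.1 with Theorems 5.3 and 5.4.

| Innovations | Cost of PRMSE, $m=0$ | Cost of PRMSE, $m=1$ | `UnravIL`, any $B$ |
|---|---|---|---|
| Finite variance and Fisher information | $\Theta(\kappa\epsilon T^{3/2})$ | $\Theta(\epsilon T^{5/2}+\kappa\epsilon T^2)$ | $O(T\sqrt{\Lambda/n})$ |
| Uniform on an interval | $\Theta(\kappa\epsilon T^2)$ | $\Theta(\epsilon T^3+\kappa\epsilon T^{5/2})$ | $O(T^{3/2}\sqrt{\Lambda/n})$ |

*Table 1. Entries are capped at order $T$, and $\Lambda=\log(|\Pi|/\beta)$. Constants may depend on $P$ and $\theta$. The second row is also an upper bound for every TV-stable law of finite variance.*

The case $m=0$ includes $u_t+\theta_1u_{t-1}$ with $|\theta_1|<1$. There, under smooth noise, any PRMSE guarantee for `DoubIL` or `ResiduIL` (Swamy et al., 2022) yields a value gap of order $T^{3/2}$ in place of $T^2$. The case $m=1$ includes every filter $1+x+\dots+x^H$ with $H\ge1$. Gaussian and uniform noise can have the same constant $c$, so no bound stated through $c$ alone is tight for both.

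## 7. Conclusion

The worst-case cost of PRMSE is determined by the bias modulus of the innovations and the unit roots of the filter. When the filter is known, fitting whitened actions removes the cost of both unit roots and weak instruments.

Three cases remain open. The two-sided characterization assumes a cold start and a minimum-phase filter. The guarantee for `UnravIL` does not cover non-Gaussian noise with a stationary start. Our statistical lower bound does not match the factor $\log|\Pi|$.

## A. Proofs

Let $N=\lfloor T/2\rfloor$. We use two elementary facts about the gap.

- **(F1)** $\mathrm{Gap}(\pi)$ is at most $2T$ times the total variation distance between the trajectory laws of $\pi_E$ and $\pi$.
- **(F2)** Suppose that the state includes the time, and that all states after time $N$ record a variable $X$ determined by the first $N$ steps. Then $\mathrm{Gap}(\pi)$ is at least $T/2$ times the total variation distance between the two laws of $X$. To see this, use the reward $\mathbf 1\{t>N,\ X\in E\}$ for an optimal event $E$.

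### A.1. Proof of Lemma 3.1

Part (a) follows by splitting a shift into $\lceil x\rceil$ equal pieces and using the triangle inequality. The first claim of (b) is subadditivity of total variation over products. The second follows from the volume of the intersection of two cubes. For (c), the squared Hellinger distance $\int(\sqrt p-\sqrt q)^2$ is subadditive over products and is at least $d_{TV}^2$.

For (d), let $X$ be a real random variable with variance at most $v^2$, and let $s>0$. By Chebyshev's inequality, an open interval of length $4v$ has probability at least $3/4$. Cover it with $\lceil4v/s\rceil\le5\max\{1,v/s\}$ half-open intervals of length $s$. It follows that, for some $x$,

$$\Pr(X\le x)-\Pr(X+s\le x)\ge\tfrac3{20}\min\{1,s/v\}. \tag{3}$$

Apply (3) to the first coordinate of $\sum_tu_t$, with $v=\sigma\sqrt T$ and $s=T\delta$. ∎

### A.2. Proof of Theorem 4.1

Put $b_t=t(N+1-t)$ and $W=N(N+1)(N+2)\ge T^3/8$. Let the state be

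$$s_t=\Big(t,\ \sum_{j=1}^{\min\{t-1,N\}}(-1)^jb_ja_j\Big).$$

Take $\pi_E=0$ and $\pi(s_t)=(-1)^t\epsilon$. The error is a deterministic function of time, so $\mathrm{PRMSE}(\pi)=\mathrm{RMSE}(\pi)=\epsilon$ and $\kappa(\Pi)=1$.

Let $X$ be the second coordinate of $s_{N+1}$. Since $b_0=b_{N+1}=0$, under the expert

$$X=\sum_{t=0}^N(-1)^t(b_t-b_{t+1})u_t,\qquad \mathrm{Var}(X)\le\sigma^2\sum_{t=0}^N(N-2t)^2=\frac{\sigma^2W}3=:v^2.$$

Under $\pi$, the law of $X$ is shifted by $s=\epsilon\sum_{t=1}^Nb_t=\epsilon W/6$. Thus

$$\frac sv=\frac\epsilon\sigma\sqrt{\frac W{12}}\ge\frac{\epsilon T^{3/2}}{10\sigma}.$$

Take $x$ from (3) and use the reward $\mathbf 1\{t>N,\ X\le x\}$. Since $T-N\ge T/2$, the claim follows. ∎

### A.3. Two Lemmas on Total Variation

For $0<\lambda\le1/2$ and distributions with densities $p,q$ with respect to a common measure, define

$$K_\lambda(p,q)=\int\frac{(p-q)^2}{\lambda(p+q)+|p-q|},$$

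with $0/0=0$. The value does not depend on the dominating measure.

**Lemma A.1.** *Let $\mu,\nu$ be laws of a finite sequence of standard Borel variables. Let $\mu_t,\nu_t$ be their kernels for the $t$-th variable given the past, and let $S=\sum_tK_\lambda(\mu_t,\nu_t)$. Then*

$$\tfrac1{66}\,\mathbb E_\mu\min\{\lambda,S\}\ \le\ d_{TV}(\mu,\nu)\ \le\ \lambda+5\,\mathbb E_\mu S.$$

*Proof.* Write $\tau=d_{TV}(\mu,\nu)$ and $\rho=(\mu+\nu)/2$. Let $\alpha_t$ be the density of $\mu/2$ with respect to $\rho$ on the first $t$ variables, and let $M_t=2\alpha_t-1$. Under $\rho$, $M$ is a bounded martingale with $M_0=0$, and its final value $M_*$ satisfies $\mathbb E_\rho|M_*|=\tau$.

Condition on the first $t-1$ variables. Write $\alpha=\alpha_{t-1}$ and $\bar\alpha=1-\alpha$, and let $p,q$ be densities of $\mu_t,\nu_t$. Under $\rho$, the next variable has density $r=\alpha p+\bar\alpha q$. Bayes' rule gives $\xi_t:=M_t-M_{t-1}=2\alpha\bar\alpha(p-q)/r$. Therefore

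$$\Gamma_t:=\mathbb E_\rho\Big[\frac{\xi_t^2}{\lambda+|\xi_t|}\,\Big|\,\text{past}\Big]=\int\frac{4\alpha^2\bar\alpha^2(p-q)^2}{\lambda r+2\alpha\bar\alpha|p-q|}.$$

We always have $r\ge\alpha\bar\alpha(p+q)$. If $|M_{t-1}|\le1/2$, we also have $r\le\frac34(p+q)$ and $\frac3{16}\le\alpha\bar\alpha\le\frac14$. Hence

$$\Gamma_t\le4\alpha_{t-1}K_\lambda(\mu_t,\nu_t),\qquad \Gamma_t\ge\tfrac3{16}K_\lambda(\mu_t,\nu_t)\ \text{ if }|M_{t-1}|\le\tfrac12. \tag{4}$$

Let $\Phi(x)=\sqrt{\lambda^2+x^2}$ and $R(x,\xi)=\Phi(x+\xi)-\Phi(x)-\Phi'(x)\xi\ge0$. Since $|\Phi'|\le1$ and $\Phi''\le1/\lambda$,

$$R(x,\xi)\le\min\Big\{\frac{\xi^2}{2\lambda},\,2|\xi|\Big\}\le\frac52\cdot\frac{\xi^2}{\lambda+|\xi|}. \tag{5}$$

With $y=x+\xi$, we have $\Phi(x)^2\Phi(y)^2-(\lambda^2+xy)^2=\lambda^2\xi^2$. This gives

$$R(x,\xi)=\frac{\Phi(x)\Phi(y)-(\lambda^2+xy)}{\Phi(x)}\ge\frac{\lambda^2\xi^2}{2\Phi(x)^2\Phi(y)}.$$

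If $|x|\le\lambda$, then $\Phi(x)^2\le2\lambda^2$ and $\Phi(y)\le\sqrt2\lambda+|\xi|$. So

$$R(x,\xi)\ge\frac16\cdot\frac{\xi^2}{\lambda+|\xi|}\qquad\text{if }|x|\le\lambda. \tag{6}$$

The martingale property gives $\mathbb E_\rho\Phi(M_*)-\lambda=\sum_t\mathbb E_\rho R(M_{t-1},\xi_t)$. Because $|x|\le\Phi(x)\le\lambda+|x|$, this sum lies between $\tau-\lambda$ and $\tau$.

By (4) and (5), the sum is at most $10\,\mathbb E_\rho\sum_t\alpha_{t-1}K_\lambda(\mu_t,\nu_t)=5\,\mathbb E_\mu S$. This proves the upper bound.

For the lower bound, let $A=\{\max_t|M_t|\le\lambda\}$. By (4) and (6), $\tau\ge\frac1{32}\mathbb E_\rho[\mathbf 1_AS]$. Doob's inequality gives $\lambda\rho(A^c)\le\tau$. Hence $\mathbb E_\rho\min\{\lambda,S\}\le33\tau$, and $\mu\le2\rho$ finishes the proof. ∎

Define $\ell(d)=K_\lambda(P,P_d)^{1/2}$. By translation invariance, $K_\lambda(P_x,P_y)=\ell(x-y)^2$.

**Lemma A.2.** *The function $\ell$ is even and subadditive. Moreover, if $d\ne0$, $\tau_d=d_{TV}(P^{\otimes T},P_d^{\otimes T})$ and $\lambda=\tau_d/2$, then*

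$$T\ell(d)^2\ge\tau_d/10. \tag{7}$$

*Proof.* For $x,y\ge0$ put

$$\varrho(x,y)=\frac{|x-y|}{\sqrt{2\lambda\max\{x,y\}+(1-\lambda)|x-y|}},$$

so that $K_\lambda(p,q)=\int\varrho(p,q)^2$. We check that $\varrho(x,x')\le\varrho(x,y)+\varrho(y,x')$ for $x<x'$.

If $y\in[x,x']$, the numerators on the right add up to the one on the left, and neither denominator is larger. If $y\notin[x,x']$, one term on the right already dominates. Indeed, with one endpoint fixed and the other at distance $e$ on a given side, $\varrho^2$ has the form $e^2/(A_1+A_2e)$ with $A_1,A_2\ge0$, which increases in $e$.

By Minkowski's inequality, $K_\lambda^{1/2}$ satisfies the triangle inequality. It is also symmetric, which proves the first claim. For the second, $\tau_d>0$ because no distribution is invariant under a nonzero shift. Lemma A.1 then gives $\tau_d\le\tau_d/2+5T\ell(d)^2$. ∎

### A.4. Proof of Theorem 5.1

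We prove a slightly more general statement for later use. Let $f_t,f_t'$ be measurable functions of $h_t$. Let $\mu$ be the trajectory law obtained by setting $y_t=f_t+u_t$ and $a=By+z$. Define $\nu$ in the same way from $f'$. We claim that, with $D_t=f_t-f'_t$,

$$\frac1T\sum_t\mathbb E_\mu|D_t|^2\le\delta^2\quad\Longrightarrow\quad d_{TV}(\mu,\nu)\le1386\,\omega(\delta). \tag{8}$$

The claim is immediate if $\delta=0$ or $66\,\omega(\delta)\ge1/2$. Otherwise choose $\lambda\in(66\,\omega(\delta),1/2]$. For $|d|\le\delta$, the lower bound of Lemma A.1, applied to $P^{\otimes T}$ and $P_d^{\otimes T}$, gives

$$\min\{\lambda,T\ell(d)^2\}\le66\,\omega(\delta).$$

By the choice of $\lambda$, this forces $T\ell(d)^2\le66\,\omega(\delta)$. Split an arbitrary vector $x$ into $\lceil|x|/\delta\rceil$ equal pieces. Lemma A.2 yields

$$\ell(x)^2\le\Big(1+\frac{|x|}\delta\Big)^2\,\frac{66\,\omega(\delta)}T\le\Big(1+\frac{|x|^2}{\delta^2}\Big)\frac{132\,\omega(\delta)}T.$$

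Now apply the upper bound of Lemma A.1 to the sequence $(z,s_1,y_1,\dots,s_T,y_T)$, which determines the trajectory. The kernels of $z$ and of the states agree under the two laws. The kernels of $y_t$ are $P_{f_t}$ and $P_{f'_t}$. Thus $S=\sum_t\ell(D_t)^2$ and $\mathbb E_\mu S\le264\,\omega(\delta)$. We obtain $d_{TV}(\mu,\nu)\le\lambda+1320\,\omega(\delta)$, and letting $\lambda\downarrow66\,\omega(\delta)$ proves (8).

Since $B^{-1}$ is lower triangular, $f_t^\pi$ is a function of $h_t$, and taking $f=f^\pi$ reproduces (2). Apply (8) to $f^{\pi_E}$ and $f^\pi$, and use (F1). ∎

### A.5. Proof of Theorem 5.2

Part (a) follows from Theorem 5.1 and $\mathrm{WRMSE}(\pi)\le\|B^{-1}\|\,\mathrm{RMSE}(\pi)\le\|B^{-1}\|\kappa\epsilon$.

For (b), write $\|X\|_T^2=\frac1T\sum_t\mathbb E|X_t|^2$ and take $h_j$ to be trivial for $j\le0$. Decompose

$$\Delta_t=\bar\Delta_t+\sum_{i=0}^{k-1}E_t^{(i)},\qquad \bar\Delta_t=\mathbb E[\Delta_t\mid h_{t-k}],\qquad E_t^{(i)}=\mathbb E[\Delta_t\mid h_{t-i}]-\mathbb E[\Delta_t\mid h_{t-i-1}].$$

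Validity of the instrument gives $\|\bar\Delta\|_T=\mathrm{PRMSE}(\pi)\le\epsilon$.

For fixed $i$, the $E_t^{(i)}$ are martingale differences in $t$, and hence orthogonal. Expanding the square gives $\|B^{-1}E^{(i)}\|_T\le V\|E^{(i)}\|_T$.

For fixed $t$, the terms of the decomposition are orthogonal. So $\sum_i\|E^{(i)}\|_T^2\le\mathrm{RMSE}(\pi)^2\le\kappa^2\epsilon^2$.

The triangle and Cauchy–Schwarz inequalities now give $\mathrm{WRMSE}(\pi)\le\|B^{-1}\|\epsilon+\sqrt k\,V\kappa\epsilon$. Apply Theorem 5.1. ∎

### A.6. Proof of Theorem 5.3

Constants in this subsection depend only on $\theta$. Put $L=T^m+\kappa T^{m'}$ and expand $1/\theta(x)=\sum_{j\ge0}\psi_jx^j$. Then $(B^{-1})_{tj}=\psi_{t-j}$ for $j\le t$.

**Upper bound.** By partial fractions, $\psi_j$ decays geometrically if $m=0$, and $|\psi_j|\lesssim(j+1)^{m-1}$ if $m\ge1$. Hence

$$\|B^{-1}\|\le\sum_{j<T}|\psi_j|\lesssim T^m,\qquad V=\Big(\sum_{j<T}\psi_j^2\Big)^{1/2}\lesssim T^{m'}.$$

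Apply Theorem 5.2(b) and Lemma 3.1(a). When $m=0$, Theorem 5.2(a) gives the same bound for any instrument. Neither step requires $z=0$.

**Lower bound, step 1: an error that the inverse filter amplifies.** Let $\zeta=e^{i\phi}$ be a zero of multiplicity $m$, and take $\phi=0$ if $m=0$. Put $x_t=t^m\cos(\phi t)$ for $t\ge1$. We have $\sum_j\theta_j\zeta^jj^l=0$ for $0\le l<m$. So for $t>H$,

$$(Bx)_t=\mathrm{Re}\Big[\zeta^{-t}\sum_j\theta_j\zeta^j(t-j)^m\Big]=\mathrm{Re}\Big[\zeta^{-t}\sum_j\theta_j\zeta^j(-j)^m\Big].$$

Thus there is a constant $C_\theta$ with $|(Bx)_t|\le C_\theta$ for all $t$, including the finitely many $t\le H$. Set $g_t=(Bx)_t/C_\theta$ for $t\le N$, and choose the remaining $g_t$ so that $\sum_{t\le T}g_t^2=T$. Then $(B^{-1}g)_t=x_t/C_\theta$ for $t\le N$.

If $\sin\phi=0$, then $|\cos\phi t|=1$ for all $t$. Otherwise $|\cos\phi t|+|\cos\phi(t+1)|\ge|\sin\phi|>0$. Pairing consecutive times gives a set $\mathcal I$ of integers in $[N/2,N]$ such that

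$$|\mathcal I|\gtrsim T,\qquad |(B^{-1}g)_t|\gtrsim T^m\ \text{ for }t\in\mathcal I.$$

Let $V_t^2=\sum_{j<t}\psi_j^2$. For $t\le N$, Cauchy–Schwarz gives $|(B^{-1}g)_t|\le V_t\sqrt t$. Also $V_t\ge\psi_0=1$. Hence $V_t\gtrsim T^{m'}$ for $t\in\mathcal I$.

**Step 2: the MDP.** Let $s_t=(t,\eta_1,\dots,\eta_t,a_1,\dots,a_{t-1})$, where each $\eta_t$ is a fresh uniform sign. The state and history instruments then coincide. For a vector $e$ with $0<|e|\le\epsilon$, take

$$\pi_E=0,\qquad\pi(s_t)=\big(g_t+\sqrt{\kappa^2-1}\,\eta_t\big)e,\qquad\Pi=\{\pi_E,\pi\}.$$

Since $\eta_t$ is independent of $h_{t-k}$, we have $\mathrm{PRMSE}(\pi)=|e|$ and $\mathrm{RMSE}(\pi)=\kappa|e|$. The instance is therefore admissible.

We can write $f_t^\pi=X_te$, where

$$X_t=(B^{-1}g)_t+\sqrt{\kappa^2-1}\,(B^{-1}\eta)_t.$$

The variable $(B^{-1}\eta)_t$ is symmetric, with variance $V_t^2$ and fourth moment at most $3V_t^4$. By the Paley–Zygmund inequality, its absolute value is at least $V_t/2$ with probability at least $3/16$. For $t\in\mathcal I$, with half that probability it also has the sign of $(B^{-1}g)_t$. Since $T^m+\sqrt{\kappa^2-1}\,T^{m'}\ge L/2$, there is a constant $c_1>0$ such that

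$$\Pr(|X_t|\ge c_1L)\ge\tfrac3{32}\qquad\text{for }t\in\mathcal I. \tag{9}$$

**Step 3: choosing $e$.** The function $\ell$ need not be monotone along rays, so we choose the length of $e$ at random. Fix $d$ with $0<|d|\le c_1L\epsilon$, and set $\lambda=\tau_d/2$. Call a real number $x$ *good* if $\ell(xd)\ge\ell(d)/2$.

By Lemma A.2, the good set is symmetric and contains at least one of $x$ and $x+1$, for every $x$. It therefore has measure at least $1$ in every interval of length $2$. For $Y\ge1$, it occupies a fraction at least $\lfloor Y\rfloor/(2Y)\ge1/4$ of $[-Y,Y]$, and by symmetry the same fraction of $[0,Y]$.

Take $e=\xi d/(c_1L)$, with $\xi$ uniform on $(0,1]$ and independent of $\eta$. Let $n_*$ count the times $t\le N$ with $\ell(X_te)\ge\ell(d)/2$. By (9) and the previous paragraph, $\mathbb En_*\ge\frac3{128}|\mathcal I|\gtrsim T$. Fix a value of $\xi$ for which $\mathbb E_\eta n_*\gtrsim T$.

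**Step 4: the gap.** Let $\mu,\nu$ be the laws of $(\eta_1,y_1,\dots,\eta_N,y_N)$ under $\pi_E$ and $\pi$, where $y=B^{-1}a$. This sequence is recorded in all states after time $N$. By (7),

$$S=\sum_{t\le N}\ell(X_te)^2\ge\frac{n_*\tau_d}{40T},$$

and the right side is at most $\lambda$. Lemma A.1 gives $d_{TV}(\mu,\nu)\gtrsim\tau_d$, so $\mathrm{Gap}(\pi)\gtrsim T\tau_d$ by (F2). Taking the supremum over $d$ and using Lemma 3.1(a),

$$\mathcal G(\kappa,\epsilon)\gtrsim T\,\omega(c_1L\epsilon)\gtrsim T\,\omega(L\epsilon).\qquad∎$$

### A.7. Proof of Theorem 5.4

Let $\Lambda=\log(|\Pi|/\beta)\ge\log2$, so that $G\le11\Lambda$. If $n<G$, the claim follows from $\mathrm{Gap}\le2T$ and Lemma 3.1(d). Assume $n\ge G$, so that $b\ge n/(22\Lambda)$.

**Estimation.** Fix $\pi$. Let $D=f^{\pi_E}-f^\pi$, and let $Q_t,\chi_t$ belong to the pair $(\pi,\pi_E)$. Put $v(\pi)=\mathbb E\min\{Q_T,\sigma^2\}$. Since $\chi_t\ge\chi_t^2$ and $\sum_t\chi_t^2|D_t|^2=\min\{Q_T,\sigma^2\}$,

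$$L(\pi,\pi_E)=\sum_t\chi_t\big(|D_t|^2+2\langle u_t,D_t\rangle\big)\ \ge\ \min\{Q_T,\sigma^2\}+2\sum_t\langle u_t,\chi_tD_t\rangle=:L'.$$

The vector $\chi_tD_t$ is a bounded function of $h_t$. The last sum therefore has mean zero and second moment at most $\sigma^2v(\pi)$. The term $\min\{Q_T,\sigma^2\}$ also has second moment at most $\sigma^2v(\pi)$. Thus $\mathbb EL'=v(\pi)$ and $\mathrm{Var}(L')\le9\sigma^2v(\pi)$.

By Chebyshev's inequality, with probability at least $3/4$ a given group average of $L(\pi,\pi_E)$ is at least

$$v(\pi)-6\sigma\sqrt{v(\pi)/b}\ \ge\ v(\pi)/2-18\sigma^2/b.$$

By Hoeffding's inequality, the median falls below this value with probability at most $e^{-G/8}\le\beta/|\Pi|$. So with probability at least $1-\beta$,

$$\widehat L(\pi,\pi_E)\ge v(\pi)/2-18\sigma^2/b\qquad\text{for all }\pi\in\Pi.$$

Because $G$ is odd, $\widehat L$ is antisymmetric. On this event, the definition of $\widehat\pi$ gives

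$$\widehat L(\widehat\pi,\pi_E)\le\max_{\pi'}\widehat L(\pi_E,\pi')\le18\sigma^2/b.$$

Hence $v(\widehat\pi)\le72\sigma^2/b\le C\sigma^2\Lambda/n$.

**Performance.** Fix any $\pi$ and write $v=v(\pi)$. Define $f'_t=f_t^\pi$ if $Q_t\le\sigma^2$, and $f'_t=f_t^{\pi_E}$ otherwise. Let $\mu,\nu,\nu'$ be the trajectory laws generated by $f^{\pi_E},f^\pi,f'$.

Since $\sum_t|f_t'-f_t^{\pi_E}|^2\le\min\{Q_T,\sigma^2\}$, (8) gives $d_{TV}(\mu,\nu')\le1386\,\omega(\sqrt{v/T})$. The laws $\nu$ and $\nu'$ agree on the event $\{Q_T\le\sigma^2\}$, so

$$d_{TV}(\nu',\nu)\le\nu'(Q_T>\sigma^2)\le v/\sigma^2+d_{TV}(\mu,\nu').$$

As $v\le\sigma^2$, Lemma 3.1(d) gives $v/\sigma^2\le\sqrt v/\sigma\le\frac{20}3\omega(\sqrt{v/T})$. By (F1), $\mathrm{Gap}(\pi)\le CT\omega(\sqrt{v(\pi)/T})$. Apply this to $\widehat\pi$ and use Lemma 3.1(a). ∎

### A.8. Proof of Theorem 5.5

Let $\gamma\le1/3$ be a small positive absolute constant, and put $p=\gamma/(nT)$. Choose $d$ with $|d|\le\sigma\sqrt p$ and $\tau_d\ge\frac12\omega(\sigma\sqrt p)$. For part (b), take $d=\sigma\sqrt p$. By Lemma 3.1(d),

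$$\tau_d\ge\tfrac3{40}\sqrt{\gamma/n}. \tag{10}$$

Let $s_t=(t,a_1,\dots,a_{t-1})$. The two instances are as follows.

- Instance 0 has expert $\pi_0=0$ and innovation law $P$.
- Instance 1 has expert $\pi_1(s_t)=(B(d,\dots,d))_t$. Its innovations are distributed as $u-d+\xi d/p$, where $u\sim P$ and $\xi\sim\mathrm{Bernoulli}(p)$ are independent.

The second law has mean zero and covariance at most $(\sigma^2+|d|^2/p)\mathrm{Id}\preceq2\sigma^2\mathrm{Id}$. It is a convolution of $P$ with another law, so its bias modulus and TV-stability constant are no larger than those of $P$.

The expert's whitened actions are $u_t$ in instance 0 and $u_t+\xi_td/p$ in instance 1. The two dataset laws are therefore within total variation distance $nTp=\gamma$.

For a deterministic policy $\pi$, each $f_t^\pi$ is a function of $y_1,\dots,y_{t-1}$. Let $\nu_0$ and $\nu_1$ be the laws of $(y_1,\dots,y_N)$ under $\pi$ with innovation laws $P$ and $P_{-d}$, and let $\mu=P^{\otimes N}$. In instance 0, the expert and $\pi$ generate exactly $\mu$ and $\nu_0$. In instance 1, they generate laws within $Np$ of $\mu$ and $\nu_1$, respectively.

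**(a)** Take $\lambda=\tau_d/2$. In Lemma A.1, the sums for $(\mu,\nu_0)$ and $(\mu,\nu_1)$ are

$$S_0=\sum_{t\le N}\ell(f_t^\pi)^2,\qquad S_1=\sum_{t\le N}\ell(f_t^\pi-d)^2.$$

By Lemma A.2 and $N\ge T/3$, we have $S_0+S_1\ge N\ell(d)^2/2\ge\tau_d/60$ pointwise. Hence $\min\{\lambda,S_0\}+\min\{\lambda,S_1\}\ge\tau_d/60$, and

$$d_{TV}(\mu,\nu_0)+d_{TV}(\mu,\nu_1)\ge\tau_d/3960.$$

Since $2Np\le\gamma/n$, (10) gives $2Np\le\tau_d/7920$ once $\gamma$ is small enough. By (F2), the gaps of any $\pi$ in the two instances then sum to at least $2g$, where $g=T\tau_d/31680$.

Whatever the learner returns, one of its two gaps is thus at least $g$. The dataset laws are within $\gamma$, so the probabilities of a gap of at least $g$ in the two instances sum to at least $1-\gamma\ge2/3$. Finally, Lemma 3.1(a) gives $g\ge c_0T\omega(\sigma/\sqrt{nT})$.

**(b)** Let $E=[-1,1]^N$, and use the reward $\mathbf 1\{t>N,\ (y_1,\dots,y_N)\in E\}$. Condition on the policy's internal randomness, which makes it deterministic. For $i=0,1$ put

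$$A_i=\{y\in E:\ |y_t-f_t^\pi+id|\le1\ \text{for all }t\le N\}.$$

Each of $\mu,\nu_0,\nu_1$ has a density taking only the values $0$ and $2^{-N}$, so $\nu_i(E)=\mu(A_i)$. On $A_0\cap A_1$, each $y_t$ lies in an interval of length $2-d$ determined by the past. Hence $\mu(A_0\cap A_1)\le(1-d/2)^N$, and

$$\nu_0(E^c)+\nu_1(E^c)\ge x:=1-(1-d/2)^N.$$

This inequality survives averaging over the internal randomness. For every policy, then, the probabilities of missing $E$ in the two instances sum to at least $x-Np$. The experts miss $E$ with probabilities $0$ and at most $Np$. The two dataset laws share mass at least $1-\gamma$, so the learner's two expected value gaps sum to at least

$$(T-N)\big((1-\gamma)x-2Np\big).$$

Here $x\ge\frac12\min\{1,Nd/2\}\gtrsim\sqrt\gamma\,\min\{1,\sqrt{T/n}\}$ with an absolute implied constant, while $2Np\le\gamma\min\{1,\sqrt{T/n}\}$. Taking $\gamma$ small enough proves the claim. ∎
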